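# The Price of Unknown Abilities for Ranking under the Partial Credit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen & Zhang (2024) introduced top-$L$ ranking under the Partial Credit Model and showed that their spectral algorithm, which needs no ability distribution, has optimal sample complexity when the maximum rating $K$ is fixed. We determine how far the dependence on $K$ can be improved. We assume bounded parameters and i.i.d. abilities whose distribution dominates a fixed multiple of the uniform distribution on the parameter range. Suppose that the score gap is a constant in $(0,1]$, that the number of items and the inverse sampling rate are polynomial in $K$, and that each user rates $r$ items on average. The minimax number of users is then
$$\exp\Theta\Big(\min\big\{\sqrt{K\log K},\,(K^2\log^2K/r)^{1/3}\big\}+\log K\Big).$$
It is polynomial in $K$ exactly when $r=\Omega(K^2/\log K)$. If the ability distribution is known, polynomially many users suffice for every $r$. The spectral algorithm can require $e^{\Omega(K)}$ users. The estimator attaining our bound uses exhaustive search and is not computationally efficient.

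## 1. Introduction

Item response theory explains a rating through a parameter of the user and parameters of the item. In the Partial Credit Model (PCM) of Andrich (1978) and Masters (1982), a user of ability $\theta$ gives item $i$ the rating $k\in\{0,\dots,K\}$ with probability
$$f_{i,\theta}(k)=\exp\big(k\theta-\tau_i(k)-\psi_i(\theta)\big),\qquad \tau_i(k)=\sum_{t=1}^k\beta_i^{(t)}.\tag{1}$$
The numbers $\beta_i^{(t)}$ are the item's thresholds, and $\psi_i$ normalizes the distribution.

Nguyen & Zhang (2024) rank items by the odds of the highest rating against the lowest. The best items are then those with the smallest scores $T_i=\tau_i(K)$. Consider $n$ users, $m$ items, sampling rate $p$, and a gap $\Delta$ between the $L$-th and $(L+1)$-th scores. Under their sampling conditions, their spectral algorithm finds the top $L$ items once $np\ge C_K\log m/\Delta^2$, and they prove a lower bound of the same form. Their lower-bound argument gives a constant linear in $K$, while their upper-bound constant is exponential in $K$.

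This difference bears on a principal attraction of the spectral algorithm: unlike marginal maximum likelihood, it needs no ability distribution. The existing lower bound fixes all abilities at a known value, so it cannot measure what this feature costs.

**Our Contribution.** We show that the cost can be superpolynomial, and we determine the logarithm of the sample complexity up to constant factors and an additive $\log\log m$. The bounds cover every sampling rate and every gap $\Delta\le1$, under the boundedness and coverage assumptions of Section 2. With two fully observed items and a constant gap, the worst-case picture is as follows.

| Setting | Number of users |
|---|---|
| Ranking with a known ability distribution | $K^{O(1)}$ |
| Ranking with an unknown ability distribution | $\exp\Theta(\sqrt{K\log K})$ |
| The spectral algorithm, or accurate estimation of every threshold | $\exp\Omega(K)$ |

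The lower bound in the second row holds even if the ability distribution is known to be within $O(K^{-1/2})$ of uniform in total variation. The upper bound shows that items can be ranked long before their parameters can be estimated. On our hard example it also succeeds at sample sizes where the conditional likelihood is essentially equal at two parameter values with opposite rankings.

**Related Works.** The closest work is Nguyen & Zhang (2024). Yang & Ma (2024) obtain optimal ranking guarantees under sparser sampling when $K=1$. Villemaud et al. (2025) study the cost of unknown user thresholds in a different model, with noiseless binary ratings. Unobserved rating categories are a classical difficulty for the PCM (Wilson & Masters, 1993).

Model (1) is also a Gibbs distribution with inverse temperature $\theta$. Partition ratios can be estimated from polynomially many samples when the statistician chooses the temperatures (Harris & Kolmogorov, 2020). Here the temperatures are hidden.

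Cressie & Holland (1983) described the moment constraints that a latent ability distribution imposes on the Rasch model. For a fixed test and under regularity conditions, nonparametric marginal likelihood and conditional likelihood nevertheless agree in large samples (de Leeuw & Verhelst, 1986; Lindsay et al., 1991). Our upper bound draws essential finite-sample information from such constraints.

We borrow several tools. Lower bounds by moment matching appear in Lepski et al. (1999) and Wu & Yang (2019). Low-degree approximation of monomials is due to Newman & Rivlin (1976), and we use the random-walk proof presented by Sachdeva & Vishnoi (2014). We also use Bernoulli part extraction (McDonald, 1979) and minimum distance estimation (Yatracos, 1985).

## 2. Model Description

Fix $B\ge1$ and $\rho\in(0,1)$. All thresholds lie in $[-B,B]$, and they need not be ordered. Let $U$ be the uniform distribution on $[-B,B]$. Call a distribution $G$ on $[-B,B]$ *covering* if $G(E)\ge\rho\,U(E)$ for every Borel set $E$.

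The abilities of the $n$ users are drawn independently from a covering $G$. Given the abilities, responses are independent and follow (1). Each response is observed independently with probability $p\in(0,1]$. Differences $T_i-T_j$ are invariant under a common shift of the parameters, so we impose no centering.

Coverage excludes a trivial obstruction. If all abilities lie well below all thresholds, the top rating is exponentially rare and ranking needs exponentially many users even when the abilities are known.

Throughout, $K,m\ge2$, $1\le L<m$ and $0<\Delta\le1$. An *instance* is a pair $(\beta,G)$ as above whose $L$-th and $(L+1)$-th smallest scores differ by at least $\Delta$. Let $n^*$ be the smallest $n$ for which some procedure finds the top $L$ items with probability at least $3/4$ on every instance. Define
$$D=\log\frac K\Delta,\qquad \Lambda(r)=\min\Big\{\sqrt{KD},\Big(\frac{K^2D^2}{r}\Big)^{1/3}\Big\},\qquad \mathcal E=\Lambda(mp)+D+\log\frac1p .$$
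Positive constants $c,C,K_0$ depend only on $B$ and $\rho$. Unnumbered constants may change from line to line.

## 3. Algorithm

The algorithm fits the whole distribution of a user's responses and retains only differences of scores. The individual fitted thresholds may be far from the truth.

Given finitely many candidate distributions, the *minimum distance estimate* is the candidate whose largest discrepancy from the empirical distribution, over the sets $\{x:Q(x)>Q'(x)\}$ with $Q,Q'$ candidates, is smallest.

**Algorithm 1.** Set $m_0=\min\{m,\lceil K^2/p\rceil\}$, and let $\varepsilon_0$ be the tolerance specified in Section A.4.

1. For each unordered pair $\{i,j\}$, fix a block of $m_0$ items containing both.
2. Form a finite list of models on this block, with thresholds in $[-B,B]$ and covering ability distributions, whose laws for one user's observed responses form an $\varepsilon_0$-net in $\ell_1$.
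3. Compute the minimum distance estimate. Of $i$ and $j$, the item with the smaller fitted score wins.
4. Return the items that win at least $m-L$ comparisons.

## 4. Analysis

We first explain the scale $\sqrt{KD}$ and then state the guarantees. All proofs are in Appendix A.

**The Upper Bound.** Let $x$ be a complete response vector with total $s$, and write $\psi=\sum_i\psi_i$. Its probability is
$$P(x)=e^{-\sum_i\tau_i(x_i)}M(s),\qquad M(s)=\int e^{s\theta-\psi(\theta)}\,dG(\theta).\tag{2}$$
Near a total that occurs often, the data determine $\log M$ up to an affine function. However, such totals can be separated by about $K$ values that are almost never seen.

To cross these stretches we use the fact that $M$ is a moment sequence. On $[0,1]$, the monomial $z^K$ is within $e^{-D}$ of a polynomial of degree $O(\sqrt{KD})$. We therefore need only that many neighboring moments, and $\exp O(\sqrt{KD}+D)$ users reveal them. More responses per user make more distant moments accessible.

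**Theorem 4.1.** *In the model of Section 2, if $n\ge e^{C\mathcal E}\log m$, then Algorithm 1 returns the top $L$ items with probability at least $1-m^{-10}$ on every instance.*

**The Lower Bound.** Let $h=\lfloor(K-1)/2\rfloor$. Write $\langle a\rangle$ for the block $(a)$ if $K$ is odd and $(a,0)$ if $K$ is even. Define two parameter matrices $\beta^\pm$ by
$$\beta_1^\pm=(\underbrace{1,\dots,1}_{h},\langle\pm\Delta\rangle,\underbrace{-1,\dots,-1}_{h}),\qquad \beta_j^\pm=(\underbrace{-1,\dots,-1}_{h},\langle a_j\rangle,\underbrace{1,\dots,1}_{h})\quad(j\ge2).\tag{3}$$
Here $a_2=0$, another $L-1$ items have $a_j=-\Delta$, and the remaining items have $a_j=\Delta$. Both matrices have gap $\Delta$. Item 1 belongs to the top $L$ under $\beta^-$ but not under $\beta^+$.

Item 1 is polarizing: its rating jumps from near $0$ to near $K$ as the ability crosses a point close to zero. Changing the sign moves that point by about $2\Delta/K$. The other items respond smoothly near zero, so a small change of $G$ can conceal the move.

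**Theorem 4.2.** *Let $K\ge K_0$. There are covering distributions $G^\pm$, each within $C\sqrt{\Delta/K}$ of $U$ in total variation, with the following property. If $n\le e^{c\mathcal E}$, every procedure fails with probability greater than $1/4$ on one of the instances $(\beta^\pm,G^\pm)$.*

Thus, for $K\ge K_0$,
$$e^{c\mathcal E}\le n^*\le e^{C\mathcal E}\log m .$$
Substituting $D=\Theta(\log K)$ gives the following.

**Corollary 4.3.** *Fix $\Delta\in(0,1]$, and let $m$ and $1/p$ be at most a fixed power of $K$. As $K\to\infty$,*
$$\log n^*\asymp\begin{cases}\sqrt{K\log K},& mp\le\sqrt{K\log K},\\ \big(K^2\log^2K/(mp)\big)^{1/3},&\sqrt{K\log K}\le mp\le K^2/\log K,\\ \log K,& mp\ge K^2/\log K.\end{cases}$$

**A Known Ability Distribution.** The term $\Lambda$ is caused entirely by ignorance of $G$.

**Theorem 4.4.** *Suppose that the covering distribution $G$ is known, while individual abilities remain hidden. If $np\ge(K/\Delta)^C\log m$, the top $L$ items can be found with probability at least $1-m^{-10}$.*

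**Comparison with Existing Methods.** Example (3) also shows that Theorem 4.1 cannot be obtained from an entrywise error bound.

**Proposition 4.5.** *Let $K\ge K_0$, and let $G$ be any distribution on $[-B,B]$.*

*(a) Under $\beta^+$ or $\beta^-$, if $np\le ce^{K/2}$, then with probability at least $0.9$ item 1 is an isolated state of the level-$(h+1)$ Markov chain of Nguyen & Zhang (2024). Their algorithm then leaves $\beta_1^{(h+1)}$ undetermined.*

*(b) If $np\le ce^{K/2}$, no estimator has entrywise error below $1/2$ with probability at least $3/4$ for all $\beta\in[-B,B]^{m\times K}$, even if it is told every ability.*

*(c) Let $m=2$ and $p=1$, and let $\mathcal L$ be the conditional log-likelihood given the users' totals. Under $\beta^+$, we have $\mathbb E|\mathcal L(\beta^+)-\mathcal L(\beta^-)|\le Cne^{-K/8}$.*

## 5. Conclusion

Under coverage, the exponential dependence on $K$ in the spectral ranking guarantee can be reduced to a stretched exponential. For a constant gap, it cannot be made polynomial without knowledge of the ability distribution unless users rate $\Omega(K^2/\log K)$ items each. We have not determined the constant in the exponent or given an efficient algorithm. Our example contains one item with disordered thresholds, so the lower bound does not apply to the subclass with ordered thresholds.

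## References

Andrich, D. A rating formulation for ordered response categories. *Psychometrika*, 1978.

Cressie, N. and Holland, P. W. Characterizing the manifest probabilities of latent trait models. *Psychometrika*, 1983.

de Leeuw, J. and Verhelst, N. Maximum likelihood estimation in generalized Rasch models. *Journal of Educational Statistics*, 1986.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Harris, D. G. and Kolmogorov, V. Parameter estimation for Gibbs distributions. arXiv:2007.10824, 2020.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Lindsay, B., Clogg, C. C., and Grego, J. Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. *Journal of the American Statistical Association*, 1991.

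Masters, G. N. A Rasch model for partial credit scoring. *Psychometrika*, 1982.

McDonald, D. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 1979.

Newman, D. J. and Rivlin, T. J. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 1976.

Nguyen, D. and Zhang, A. Y. Novel spectral algorithms for the partial credit model. *ICML*, 2024.

Sachdeva, S. and Vishnoi, N. K. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.

Villemaud, O., Sankagiri, S., and Grossglauser, M. Ranking items from discrete ratings: The cost of unknown user thresholds. arXiv:2510.01871, 2025.

Wilson, M. and Masters, G. N. The partial credit model and null categories. *Psychometrika*, 1993.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

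Yang, Y. and Ma, C. Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989, 2024.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A. Proof

### A.1. Preliminaries

We use the following standard properties of the Chebyshev polynomials $\mathcal T_k$.

- They satisfy $|\mathcal T_k|\le1$ on $[-1,1]$ and $\mathcal T_k\ge1$ on $[1,\infty)$.
- We have $2z\mathcal T_k=\mathcal T_{k+1}+\mathcal T_{|k-1|}$ and $\mathcal T_k(2z^2-1)=2\mathcal T_k(z)^2-1$.
- The absolute values of the coefficients of $\mathcal T_k$ sum to at most $3^k$.
- If $g$ has degree at most $d$ and $|g|\le1$ on $[-1,1]$, then $|g(\pm(1+v))|\le\mathcal T_d(1+v)\le e^{d\sqrt{2v}}$ for $v\ge0$.

For one user's complete responses to $b$ items, let $P_\theta$ be the law given $\theta$, let $P=\int P_\theta\,dG$, and let $S$ be the total. Put $N=bK$ and $H=2eBN/\rho$.

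**Lemma A.1.** *If $G$ is covering, then $P_t(E)\le H\,P(E)$ for every event $E$ and every $t\in[-B,B]$.*

*Proof.* For nonempty $E$, the derivative of $\log P_\theta(E)$ is $\mathbb E_\theta[S\mid E]-\mathbb E_\theta S\in[-N,N]$. Hence $P_\theta(E)\ge P_t(E)/e$ when $|\theta-t|\le1/N$. These abilities have $G$-mass at least $\rho/(2BN)$. ∎

**Lemma A.2.** *Fix an item $i$ and a function $u$ on $\{0,\dots,K\}$. Suppose that $|u(k)-u(k')|\le\epsilon$ whenever $k$ and $k'$ are both modes of $f_{i,\theta}$ for a common $\theta\in[-B,B]$. Then $|u(K)-u(0)|\le K\epsilon$.*

*Proof.* The lower convex envelope of $\tau_i$ joins $0$ to $K$ by at most $K$ edges, with slopes in $[-B,B]$. If $\theta$ is the slope of an edge, both of its endpoints maximize $k\theta-\tau_i(k)$. Sum over the edges. ∎

### A.2. Extrapolation of Moments

**Lemma A.3.** *Let $d,q,J$ be positive integers with $dq\le J$, and let $Z,Z'$ be positive random variables. Suppose that, for some $y,y'>0$ and $A\ge1$, both $\mathbb E(Z/y)^j$ and $\mathbb E(Z'/y')^j$ lie in $[1/A,A]$ for all integers $0\le j\le J$. Suppose also that*
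$$\Big|\log\frac{\mathbb EZ'^j}{\mathbb EZ^j}\Big|\le\epsilon\quad(0\le j<dq),\qquad \zeta:=A^2\big(3^d\epsilon+5e^{-d^2q/(12J)}\big)\le\frac12 .$$
*Then $|\log(\mathbb EZ'^j/\mathbb EZ^j)|\le2\zeta$ for all integers $0\le j\le3J/4$.*

*Proof.* By symmetry and common rescaling, assume $y'\le y=1$. All moments of both variables up to order $J$ are then at most $A$, and those of $Z$ are at least $1/A$.

Write $j=a+\nu q$ with $0\le a<q$. Let $W$ be a sum of $\nu$ independent random signs. The Chebyshev recurrence gives $z^\nu=\mathbb E\,\mathcal T_{|W|}(z)$. Put
$$g(z)=\mathbb E\big[\mathcal T_{|W|}(z)\,\mathbb I\{|W|<d\}\big],\qquad \gamma=\Pr(|W|\ge d)\le2e^{-d^2q/(2J)} .$$
On $[0,1]$ we have $|z^\nu-g(z)|\le\gamma$. For $z\ge1$ we have $0\le z^\nu-g(z)\le z^\nu$. In that range $\mathcal T_k(z)^2\le\mathcal T_k(2z^2-1)$, so Cauchy–Schwarz also gives
$$z^\nu-g(z)\le\gamma^{1/2}(2z^2-1)^{\nu/2}\le\gamma^{1/2}z^{2\nu}.$$
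The geometric mean of these two bounds, with weights $2/3$ and $1/3$, is $\gamma^{1/6}z^{4\nu/3}$. Since $4j/3\le J$, it follows that
$$|z^j-z^ag(z^q)|\le\gamma^{1/6}(1+z^J)\qquad(z>0).$$

The polynomial $z^ag(z^q)$ has degree below $dq$ and absolute coefficient sum at most $3^d$. Moments of $Z$ and $Z'$ of order below $dq$ differ by at most $A\epsilon$. Therefore
$$|\mathbb EZ'^j-\mathbb EZ^j|\le3^dA\epsilon+4A\gamma^{1/6}\le\zeta/A\le\zeta\,\mathbb EZ^j .$$
Taking logarithms proves the claim. ∎

### A.3. Guarantee for Score Differences

**Theorem A.4.** *Let $2\le b\le K^2$. Let $P,P'$ be the laws of complete responses to $b$ items under two models with thresholds in $[-B,B]$ and covering ability distributions. There is a constant $C_*$ such that, if*
$$\|P-P'\|_1\le\eta_b:=e^{-C_*(\Lambda(b)+D)},$$
*then $|(T_i-T_j)-(T_i'-T_j')|\le\Delta/4$ for all $i,j$.*

*Proof.* It suffices to treat items 1 and 2.

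**Choice of parameters.** Put $c_0=e^{-2B}/2$ and $C_0=64/c_0^2$. Let
$$d=\lceil C_1(\Lambda(b)+D)\rceil,\qquad\eta=e^{-C_2d},$$
where first $C_1\ge C_0$ and then $C_2$ are chosen sufficiently large. Taking $C_*=2C_1C_2$ ensures $\|P-P'\|_1\le\eta$.

If $b\ge C_0d$, set $q=\lfloor\sqrt{b/d}\rfloor$. Otherwise set $q=1$. In both cases
$$d^2q\ge C_1KD.\tag{4}$$
This is immediate if $\Lambda(b)=\sqrt{KD}$. If not, then $d^3b\ge C_1^3K^2D^2$, and we use $d^2q\ge\frac12\sqrt{d^3b}$ in the first case and $d^4\ge d^3b/C_0$ in the second.

In the second case, we now discard all items except 1 and 2 and reset $b=2$, keeping $d$. This does not increase $\|P-P'\|_1$. In either case $\max\{21,N+1\}\le H\le e^{CD}$, with $C$ independent of $C_1$ and $C_2$. As $d\ge C_1D$, we may assume
$$\frac{H^{-12}}{2(b+1)}\ge e^{-d},\qquad\eta\le H^{-12}.\tag{5}$$

Put $u_i=\tau_i-\tau_i'$ and $w=\log(M'/M)$. By (2),
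$$\log\frac{P'(x)}{P(x)}=\sum_iu_i(x_i)+w\Big(\sum_ix_i\Big).\tag{6}$$
Call $x$ *good* if (6) has absolute value at most $\sqrt\eta$, and *bad* otherwise. At a bad point $|P'(x)-P(x)|\ge\sqrt\eta\,P(x)/2$, so $P(\text{bad})\le2\sqrt\eta$. We will show that $w$ is nearly affine by bounding $\nabla^2w(s)=w(s+1)-2w(s)+w(s-1)$.

**Step 1: totals of sufficient probability.** Let $x$ have total $s\in(0,N)$. Since $b\ge2$, there are distinct coordinates $i,j$ with $x_i<K$ and $x_j>0$. Add (6) at $x+e_i$ and $x-e_j$, and subtract it at $x$ and $x+e_i-e_j$. The result is $\nabla^2w(s)$.

A unit change in one coordinate changes $P(x)$ by a factor of at most $e^{2B}$. There are at most $(b+1)^2$ shifts of the forms $0,e_i,-e_j,e_i-e_j$. The points that some such shift sends to a bad point therefore have probability at most $2e^{4B}(b+1)^2\sqrt\eta$. Hence
$$|\nabla^2w(s)|\le4\sqrt\eta\quad\text{if }0<s<N\text{ and }P(S=s)>2e^{4B}(b+1)^2\sqrt\eta.\tag{7}$$

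**Step 2: neighbors of frequent totals.** Let $V=\{s:P(S=s)\ge H^{-12}\}$. We claim that
$$P(S=s')\ge e^{-Cd}\quad\text{if }s'\in\{0,\dots,N\}\text{ and }|s'-s|\le dq\text{ for some }s\in V,\tag{8}$$
where $C$ depends only on $B$.

Suppose first that $b=2$ and $q=1$. Each vector has a neighbor with any feasible adjacent total, and each such neighbor arises from at most two vectors. Probabilities of adjacent totals thus have ratio at least $c_0$, and (8) follows from (5).

Suppose next that $b\ge C_0d$. Let $v_k=\min\{f_{i,\theta}(k),f_{i,\theta}(k+1)\}$ for $0\le k<K$. The measure $\sum_kv_k(\delta_k+\delta_{k+1})/2$ is dominated by $f_{i,\theta}$. Its mass is at least $c_0$, because adjacent probabilities have ratio at least $e^{-2B}$. So each response can be generated in such a way that, with probability exactly $c_0$, it is an integer plus an independent fair bit.

Summing over items, we obtain $R\sim\mathrm{Bin}(b,c_0)$ and an integer-valued $Y$ such that $S-Y\sim\mathrm{Bin}(R,1/2)$ given $(Y,R)$. The Chernoff and Hoeffding inequalities give
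$$\Pr(R<c_0b/2)\le e^{-2d},\qquad\Pr\big(|S-Y-R/2|>\sqrt{bd}\big)\le2e^{-2d}.$$
Consequently the event $\{R\ge c_0b/2,\ |s-Y-R/2|\le\sqrt{bd}\}$, which depends only on $(Y,R)$, has probability at least $H^{-12}-3e^{-2d}\ge H^{-12}/2$.

On this event, $k=s'-Y$ satisfies $|k-R/2|\le2\sqrt{bd}\le R/2$. The entropy bound for binomial coefficients gives
$$2^{-R}\binom Rk\ge\frac{e^{-4(k-R/2)^2/R}}{R+1}\ge\frac{e^{-32d/c_0}}{b+1}.$$
Together with (5), this proves (8). For large $C_2$, the bound (7) therefore applies to every total in $(0,N)$ within distance $dq$ of $V$.

**Step 3: stretches of rare totals.** Let $I$ be the smallest integer interval containing every $s$ with $P(S=s)\ge H^{-4}$. It is nonempty, and its endpoints belong to $V$. Let $s_1<s_2$ be consecutive elements of $V\cap I$ with $J=s_2-s_1>2dq$. Shorter stretches are covered by Step 2.

Under both $P$ and $P'$, the events $\{S\le s_1\}$ and $\{S\ge s_2\}$ have probability at least $H^{-4}/2$. The event $\{s_1<S<s_2\}$ has probability at most $NH^{-12}+\eta\le H^{-11}$.

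By the intermediate value theorem, some $t\in[-B,B]$ satisfies $P_t(S\le s_1)=P(S\le s_1)$. With Lemma A.1, this yields
$$P_t(S\le s_1)\ge\tfrac12H^{-4},\qquad P_t(S\ge s_2)\ge\tfrac14H^{-4},\qquad P_t(s_1<S<s_2)\le H^{-10}.\tag{9}$$
The same holds in the primed model at some $t'$.

We first deduce that $J\le K$. Draw two independent vectors from $P_t$, and transform the first into the second one coordinate at a time. Each intermediate vector has law $P_t$, and each step changes the total by at most $K$. If $J>K$, any passage from $S\le s_1$ to $S\ge s_2$ must visit $(s_1,s_2)$. Then (9) gives $H^{-8}/8\le bH^{-10}\le H^{-9}$, which contradicts $H\ge21$.

Next, for $s_1\le s\le s_2$,
$$M(s)e^{\psi(t)-st}=\int\frac{dG(\theta)}{\mathbb E_t\,e^{(\theta-t)(S-s)}}\in\big[H^{-1},\,4H^4\big].\tag{10}$$
For the upper bound, the denominator is at least $P_t(S\ge s_2)$ when $\theta\ge t$, and at least $P_t(S\le s_1)$ otherwise. For the lower bound, it is at most $e$ when $|\theta-t|\le1/N$, and we use coverage. The same bounds hold for $M'$ at $t'$.

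Let $\lambda=w(s_1+1)-w(s_1)$. Let $\theta,\theta'$ have the posterior laws given $S=s_1$ in the two models, and put $Z=e^\theta$ and $Z'=e^{\theta'-\lambda}$. Then $\mathbb EZ^j=M(s_1+j)/M(s_1)$, and
$$\log\frac{\mathbb EZ'^j}{\mathbb EZ^j}=w(s_1+j)-w(s_1)-\lambda j.\tag{11}$$
By Step 2, (11) has absolute value at most $2N^2\sqrt\eta$ for $j<dq$. By (10), the moment bounds of Lemma A.3 hold with $y=e^t$, $y'=e^{t'-\lambda}$ and $A=H^6$. Define
$$\varepsilon=2H^{12}\big(2N^23^d\sqrt\eta+5e^{-C_1D/12}\big).$$
Choosing $C_1$ and then $C_2$ large ensures $10KN^2\varepsilon\le\Delta/4$. Lemma A.3, inequality (4) and $J\le K$ now bound (11) by $\varepsilon$ in absolute value for all $j\le3J/4$.

As $J\ge4$, we get $|\nabla^2w|\le4\varepsilon$ on the left half of the stretch. The same argument from $s_2$, with $e^{-\theta}$ in place of $e^\theta$, handles the right half. Thus $|\nabla^2w|\le4\varepsilon$ throughout the interior of $I$. Summing twice, we find $\lambda_0,\lambda_1$ such that
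$$|w(s)-\lambda_0-\lambda_1s|\le2N^2\varepsilon\qquad(s\in I).\tag{12}$$

**Step 4: the scores.** The event that the response vector is bad or has total outside $I$ has $P$-probability at most $2\sqrt\eta+H^{-3}\le2H^{-3}$. By Lemma A.1, its $P_\theta$-probability is at most $2H^{-2}$ for every $\theta\in[-B,B]$.

Let $k,k'$ be modes of $f_{i,\theta}$. Each has probability at least $1/(K+1)$. Conditional on either response to item $i$, the event above has probability at most $2/H<1/2$. The other responses are independent of item $i$ under $P_\theta$. Some single choice of them therefore completes both $k$ and $k'$ to good vectors with totals in $I$. Subtracting (6) at these vectors and using (12),
$$|u_i(k)-u_i(k')+\lambda_1(k-k')|\le2\sqrt\eta+4N^2\varepsilon\le5N^2\varepsilon.$$
Lemma A.2 gives $|T_i-T_i'+\lambda_1K|\le5KN^2\varepsilon$. Subtracting the cases $i=1$ and $i=2$ completes the proof. ∎

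### A.4. Proofs of Top-$L$ Ranking Guarantees

*Proof of Theorem 4.1.* Put $b=\max\{2,\lfloor\min(mp,K^2)\rfloor\}$ and $\varepsilon_0=p^2\eta_b/14$. If $mp\le K^2$, then $b\ge mp/2$. Otherwise $\Lambda(b)\le D^{2/3}\le2D$. In both cases $\varepsilon_0\ge e^{-C\mathcal E}$.

To construct the net, partition $[-B,B]$ into $O(1/\kappa)$ cells of length at most $\kappa$. Group together models whose corresponding thresholds lie in the same cells and whose values $\lfloor G(\text{cell})/\kappa^2\rfloor$ all agree. Moving the ability and every threshold by at most $\kappa$ changes the log-probability of a response vector by at most $4m_0K\kappa$. Models in one group thus have laws within $Cm_0K\kappa$ in $\ell_1$. Take $\kappa=c\varepsilon_0/(m_0K)$ and keep one model from each nonempty group. This gives an $\varepsilon_0$-net of size $\mathcal N$, where $\log\mathcal N\le C/\kappa^2\le e^{C\mathcal E}$.

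The $\ell_1$ error of the minimum distance estimate is at most three times the best candidate's error, plus four times the largest empirical deviation over the defining sets (Devroye & Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, it is at most $7\varepsilon_0$ except with probability $2\mathcal N^2e^{-2n\varepsilon_0^2}$. For $n\ge e^{C\mathcal E}\log m$, this error bound holds for all pairs with probability at least $1-m^{-10}$.

Fix a pair $i,j$. The $\ell_1$ error is the average, over the random set of observed items, of the error in the complete-response law on that set. Given that $i$ and $j$ are observed, the set has size $2+\mathrm{Bin}(m_0-2,p)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, and $2+\lfloor(m_0-2)p\rfloor\ge b$. So with probability at least $p^2/2$, the set contains $i,j$ and has at least $b$ items.

Some such set therefore has error at most $14\varepsilon_0/p^2=\eta_b$. Restrict it to $b$ items including $i,j$. By Theorem A.4, the fitted score difference is within $\Delta/4$ of the truth. Every top item then beats all $m-L$ other items, while each item outside the top $L$ wins at most $m-L-1$ comparisons. ∎

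*Proof of Theorem 4.4.* Fix an item and drop its index. Let $\mu=\int f_\theta\,dG$. Choose thresholds in $[-B,B]^K$ whose marginal $\mu'=\int f'_\theta\,dG$ is closest in $\ell_1$ to the item's empirical distribution of ratings. By the Chernoff and Hoeffding inequalities, the assumed sample size gives $\|\mu-\mu'\|_1\le\epsilon:=c\Delta^2/K^6$ for all items, with probability at least $1-m^{-10}$.

Put $u=\tau-\tau'$. Pinsker's inequality gives
$$\int\|f_\theta-f'_\theta\|_1^2\,dG\le\int\big[\mathrm{KL}(f_\theta\|f'_\theta)+\mathrm{KL}(f'_\theta\|f_\theta)\big]dG=\sum_ku(k)\big(\mu'(k)-\mu(k)\big)\le2BK\epsilon.$$
Let $k,k'$ be modes at $t\in[-B,B]$. By coverage, some $\theta$ within $1/K$ of $t$ has $\|f_\theta-f'_\theta\|_1\le CK\sqrt\epsilon$. Both $f_\theta(k)$ and $f_\theta(k')$ are at least $1/(e(K+1))$, so
$$|u(k)-u(k')|=\Big|\log\frac{f'_\theta(k)f_\theta(k')}{f_\theta(k)f'_\theta(k')}\Big|\le CK^2\sqrt\epsilon .$$
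Lemma A.2 yields $|T-T'|\le CK^3\sqrt\epsilon\le\Delta/4$. Sorting the fitted scores finds the top $L$ items. ∎

### A.5. Proof of the Lower Bound

We use example (3). For item 1, the unnormalized weight of rating $k$ is
$$e^{k(\theta-1)}\quad(k\le h),\qquad e^{K\theta\mp\Delta}\,e^{-(K-k)\theta-\min\{K-k,h\}}\quad(k>h).\tag{13}$$
Let $\pi^\pm(\theta)$ be the probability that this rating exceeds $h$. Its odds increase with $\theta$, and by (13) they are within a constant factor of $e^{K\theta}$ for $|\theta|\le1/2$. The odds under the two signs differ by the factor $e^{2\Delta}$. Hence
$$|\pi^\pm(\theta)-\mathbb I\{\theta>0\}|\le Ce^{-K\min\{|\theta|,1/2\}},\qquad|\pi^+(\theta)-\pi^-(\theta)|\le C\Delta e^{-K\min\{|\theta|,1/2\}}.\tag{14}$$

Let $F_0(\theta)$ be the law of a user's observed responses given $\theta$ and given that the possibly unobserved rating of item 1 is at most $h$. Define $F_1(\theta)$ likewise for a rating above $h$. Neither depends on the sign, and the law for one user is
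$$P^\pm=\int\big[(1-\pi^\pm)F_0+\pi^\pm F_1\big]\,dG^\pm.\tag{15}$$

**Lemma A.5.** *There are constants $c_1\le1/2$ and $C_3$ such that $F_0,F_1$ extend analytically to a neighborhood of $\{|z|\le c_1\}$, with $\|F_a(z)\|_1\le\exp(C_3mp|z|^2)$ on that disc.*

*Proof.* Before responses are hidden, the coordinates are independent. Each has probabilities proportional to $v_ke^{(k-k_0)\theta}$, with $v_{k_0}=1$ and $0\le v_k\le e^{3-|k-k_0|}$. Here $k_0$ is $0$ or $K$ for item 1, and $k_0=h$ for the other items. Thus $\mathbb E_x(X-k_0)^2\le C_3$ for real $|x|\le1/2$.

At $z=x+\mathrm iy$ with $|z|$ small, the real part of $\mathbb E_xe^{\mathrm iy(X-k_0)}$ is at least $1-C_3y^2/2\ge1/2$. The normalizer therefore does not vanish, and the continued probability vector has $\ell_1$ norm
$$\big|\mathbb E_xe^{\mathrm iy(X-k_0)}\big|^{-1}\le1+C_3y^2 .$$
After the response is hidden with probability $1-p$, the norm is at most $1+C_3py^2$. Multiply over the $m$ items. ∎

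The next lemma matches moments on both sides of the jump simultaneously.

**Lemma A.6.** *Let $K\ge K_0$, $2D/K\le\ell\le1/2$ and $0\le d\le\sqrt{KD\ell}/8$. There are nonnegative measures $\xi^\pm$ on $[-\ell,\ell]$, of equal mass $\kappa\le C\sqrt{\Delta/K}$, such that for all real polynomials $g_0,g_1$ of degree at most $d$, the functions $\Phi^\pm=(1-\pi^\pm)g_0+\pi^\pm g_1$ satisfy*
$$\int_{[-\ell,\ell]}\Phi^+\,d(U+\xi^+)=\int_{[-\ell,\ell]}\Phi^-\,d(U+\xi^-).$$

*Proof.* Put $x=D/K\le\ell/2$. Give the space of pairs $(g_0,g_1)$ the norm
$$\max\Big\{\sup_{[-\ell,-x]}|g_0|,\ \sup_{[x,\ell]}|g_1|\Big\}.$$
Take a pair of norm one. For $|\theta|\le\ell$, write $y=\max\{|\theta|,x\}$. An affine map from either interval onto $[-1,1]$ sends $\theta$ to a point of absolute value at most $1+8y/\ell$. The Chebyshev growth bound gives
$$|g_0(\theta)|,\ |g_1(\theta)|\le e^{4d\sqrt{y/\ell}}\le e^{K\sqrt{xy}/2}\le e^{Ky/2}.\tag{16}$$

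Define the linear functional $\varphi(g_0,g_1)=\int_{-\ell}^{\ell}(\Phi^--\Phi^+)\,dU$. By (14) and (16),
$$|\varphi(g_0,g_1)|\le C\Delta\int_{\mathbb R}e^{-K|\theta|}e^{K(|\theta|+x)/2}\,d\theta\le C\sqrt{\Delta/K}=:\kappa.$$

Let $\theta_0$ be a point where the norm is attained, so that the relevant polynomial equals $1$ or $-1$ there. By (14) and (16), both $\Phi^+(\theta_0)$ and $\Phi^-(\theta_0)$ differ from this value by at most $Ce^{-K|\theta_0|/2}\le Ce^{-D/2}\le1/2$. Hence $\max\{\Phi^+(\theta_0),-\Phi^-(\theta_0)\}\ge1/2$. By homogeneity, every pair satisfies
$$\varphi(g_0,g_1)\le2\kappa\max_{|\theta|\le\ell}\max\{\Phi^+(\theta),-\Phi^-(\theta)\}.$$

The functionals $(g_0,g_1)\mapsto\Phi^+(\theta)$ and $(g_0,g_1)\mapsto-\Phi^-(\theta)$, for $|\theta|\le\ell$, form a compact set in a finite-dimensional space. By the separation theorem, $\varphi/(2\kappa)$ lies in their convex hull. That is,
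$$\varphi(g_0,g_1)=\int\Phi^+d\xi^+-\int\Phi^-d\xi^-$$
for nonnegative measures of combined mass $2\kappa$. This is the required identity. Taking $g_0=g_1=1$ shows that the two masses are equal. ∎

*Proof of Theorem 4.2.* We give two choices of $G^\pm$. The first is $G^+=G^-=U$. Since $\|F_1-F_0\|_1=2p$, (14) and (15) give
$$\|P^+-P^-\|_1\le Cp\Delta/K=Cpe^{-D}.\tag{17}$$

For the second, let
$$\ell=c_2\min\big\{1,\big(KD/(mp)^2\big)^{1/3}\big\},\qquad\omega=\sqrt{KD\ell}=\sqrt{c_2}\,\Lambda(mp).$$
Choose $c_2$ small enough that $e\ell\le c_1$ and $C_3mp(e\ell)^2\le\omega/16$. This is possible because $mp\,\ell^{3/2}\le c_2^{3/2}\sqrt{KD}$.

If $\ell<2D/K$, then $\Lambda(mp)\le CD$, and (17) is already at most $Ce^{-c\mathcal E}$. Otherwise apply Lemma A.6 with $d=\lfloor\omega/8\rfloor$, and set $G^\pm=(U+\xi^\pm)/(1+\kappa)$. These distributions are within $\kappa$ of $U$ in total variation, and they are covering for large $K_0$.

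Apply Cauchy's estimate on $|z|=e\ell$. By Lemma A.5, on $[-\ell,\ell]$ each $F_a$ differs in $\ell_1$ from its Taylor polynomial of degree $d$ by at most
$$e^{\omega/16}\sum_{k>d}e^{-k}\le2e^{-\omega/16}.$$
By Lemma A.6, the contributions of these polynomials to (15) over $[-\ell,\ell]$ agree coordinate by coordinate. Outside that interval $G^+$ and $G^-$ agree, so (14) bounds the remaining difference by $Ce^{-K\ell}\le Ce^{-\omega}$. Therefore
$$\|P^+-P^-\|_1\le Ce^{-\omega/16}.\tag{18}$$

The smaller of (17) and (18) is at most their geometric mean, which is at most $Ce^{-c\mathcal E}$. Use the corresponding $G^\pm$. The two instances have different top sets, so success with probability $3/4$ on both forces total variation at least $1/2$ between the laws of the samples. This requires $n\|P^+-P^-\|_1\ge1$, and hence $n\ge e^{c\mathcal E}/C$. Since $\mathcal E\ge\log K$, the factor $C$ is absorbed by decreasing $c$ and increasing $K_0$. ∎

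### A.6. Additional Proofs

*Proof of Proposition 4.5.* The ratings $0$ and $K$ give $e^{\psi_1(\theta)}\ge\max\{1,e^{K\theta-1}\}\ge e^{k\theta-1}$ for every $k$. Also $\tau_1(k)\ge\min\{k,K-k\}-2$. Hence, for every $\theta$,
$$f_{1,\theta}(k)\le e^{3-\min\{k,K-k\}}.\tag{19}$$

(a) In the level-$(h+1)$ chain, a transition from $i$ to $j\ne i$ requires a user who rated them $h+1$ and $h$, respectively. By (19), item 1 receives either rating with probability at most $Cnpe^{-K/2}$. Outside this event it is isolated, and a stationary distribution can give it any mass.

(b) In $\beta^-$, replace $(\beta_1^{(h)},\beta_1^{(h+1)})=(1,-\Delta)$ by $(0,1-\Delta)$. This multiplies the weight of rating $h$ by $e$ and changes no other weight. The two matrices have entrywise distance one. By (19), the laws of the data given all abilities are within $Cnpe^{-K/2}<1/2$ in total variation, so no estimator succeeds on both with probability $3/4$.

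(c) Write $X_1,X_2$ for one user's responses, and let $\chi=\mathbb I\{X_1>h\}$. If $\chi\ne\mathbb I\{S>K\}$, then either $K/4\le X_1\le3K/4$, or one response is below $K/4$ while the other is above $3K/4$. The first case has probability at most $Ce^{-K/4}$ by (19).

Consider the event $\{X_1<K/4,\ X_2>3K/4\}$. For $\theta\ge1/2$, (14) bounds its probability by $Ce^{-K/2}$. For $\theta\le1/2$, monotonicity in $\theta$ and the weights in the proof of Lemma A.5 bound it by $Ce^{-K/8}$. The reverse event is treated in the same way at $-1/2$. Thus $\Pr(\chi\ne\mathbb I\{S>K\})\le Ce^{-K/8}$.

Let $g$ be the conditional probability under $\beta^+$, given $S$, of the value of $\chi$ that did not occur. By (13), the ratio of this user's two conditional likelihoods is $1-g+ge^{\pm2\Delta}$, whose logarithm is at most $Cg$ in absolute value. Finally,
$$\mathbb Eg=2\,\mathbb E\big[\Pr(\chi=0\mid S)\Pr(\chi=1\mid S)\big]\le2\Pr(\chi\ne\mathbb I\{S>K\})\le Ce^{-K/8}.$$
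Summing over the users completes the proof. ∎
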